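\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{rem}[definition]{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[The sparse BEG memory under optimal retrieval]{The capacity of the sparse Blume-Emery-Griffiths memory under optimal retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Hebbian couplings of the Blume-Emery-Griffiths (BEG) memory for $\alpha N^2/\log^2N$ independent patterns of activity $\log N/N$. We allow any retrieval procedure, with no bound on its running time. The input retains a random fraction $r\in(0,1)$ of the active neurons of a stored pattern and contains about $N^\beta$ random false ones, $0\le\beta<1$. We determine the critical $\alpha$ for exact retrieval. It is the same constant, about $0.845$, for all $\beta$ and all $r\le0.76$, and it is always below $1.01$. The threshold dynamics of Heusel and L\"owe keeps the patterns stable up to $\alpha\approx0.51$.
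\end{abstract}

\maketitle

\section{Introduction}

An associative memory on $N$ neurons can hold of order $N^2/\log^2N$ patterns if each pattern has about $\log N$ active neurons. Gripon, Heusel, L\"owe and Vermet \cite{GHLV} proved this for the models of Amari, of Willshaw, and of Gripon and Berrou. Heusel and L\"owe \cite{HL} treated the ternary BEG network. They added a threshold to its dynamics and showed that, as the threshold is optimized, a typical one among $\alpha N^2/\log^2N$ patterns is a fixed point up to $\alpha\approx0.51$, and not beyond.

This constant depends on both the couplings and the dynamics. The aim of this paper is to find out how far it can be raised if the couplings are kept and the dynamics is replaced by an arbitrary procedure. Stability is then no longer a useful criterion, since the identity map satisfies it. We ask instead for exact retrieval from a corrupted input. The input keeps each active neuron with probability $r\in(0,1)$ and contains about $N^\beta$ random false neurons, $\beta\in[0,1)$.

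Let $h(\lambda)$ be the entropy of the Poisson distribution with mean $\lambda$. We show that the capacity is $\max\{\alpha_c,\alpha_{\rm loc}\}$, where
\begin{equation}\label{thresholds}
h(\alpha_c/2)=\alpha_c,\qquad
h'(\alpha_{\rm loc}/2)=2\max\Big\{\frac1{1+r},\,1-r+r\beta\Big\}.
\end{equation}
Below the capacity some procedure succeeds with probability tending to one. Above it every procedure fails with probability tending to one. Up to $\alpha_c\approx0.845$ the quality of the input is irrelevant. A good input extends the range, but never to $1.01$, and up to $N^{r/(1+r)}$ false neurons cost nothing. Our procedures are not polynomial-time, and we make no claim about the best efficient one.

Both directions rest on a formula for the entropy of the couplings. The closest rigorous work we know concerns the recovery of a random hypergraph from its projection to a graph. Bresler, Guo, Polyanskiy and Yao \cite{BGPY} find the critical exponent of the density for hyperedges of fixed size, also when multiplicities are observed. Gong, Li and Xu \cite{GLX} allow noise. In those works the hyperedges are found by listing cliques. Here the hyperedges grow, a constant is at stake, and the positive result covers loads at which they have to be decoded jointly. Chen, Song, Tao and Zhang \cite{CSTZ} factorize sparse Gram matrices efficiently when there are fewer patterns than neurons. Goldt, Krzakala, Zdeborov\'a and Brunel \cite{GKZB} study Bayesian reconstruction of memories from the connectivity. Barbier, Camilli, Ko and Okajima \cite{BCKO} predict a factorization transition for dense matrices of extensive rank.

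Several ideas in the proof come from elsewhere. Two posterior samples are also compared in \cite{BGPY}. Revealing a few random coordinates is the pinning method of \cite{Mo}. Our spread vectors are an entropic variant of the spread families in \cite{ALWZ}, and we identify Poisson laws by the Stein--Chen recursion \cite{Ch}. Logarithmic synaptic weights are familiar from Bayesian learning rules \cite{Kn}.

Section 2 describes the model and our notion of capacity. Section 3 contains a Poisson approximation for the overlap of two random vectors about which little is known except their entropy. In Section 4 we use it to compute the entropy of the couplings. Section 5 determines the capacity and compares it with that of \cite{HL}.

\section{The Setup}

Fix $\alpha>0$ and put
\[
k=\log N,\quad p=k/N,\quad M=\lfloor\alpha N^2/k^2\rfloor,\quad \lambda=\alpha/2,\quad d=Mp\sim\alpha N/k.
\]
The entries $\xi_i^\mu$, $i\le N$, $\mu\le M$, of the patterns are independent. They equal $0$ with probability $1-p$ and $\pm1$ with probability $p/2$ each. As in \cite{HL}, the couplings are, for $i\ne j$,
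\[
J_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad
K_{ij}=\frac1{(1-p)^2}\sum_\mu\big((\xi_i^\mu)^2-p\big)\big((\xi_j^\mu)^2-p\big).
\]

Let $\sigma$ arise from $\xi^1$ by erasing each active neuron independently with probability $1-r$. The \emph{input} $\tilde\sigma$ arises from $\sigma$ in two further steps, again independently over the neurons. Each active neuron changes its sign with a fixed probability less than $1/2$. Each silent neuron is switched on with probability $N^{\beta-1}$ and given a uniform sign. A \emph{retrieval procedure} is any, possibly randomized, function of $(J,K,\tilde\sigma)$. It \emph{succeeds} if its value is $\xi^1$.

We write $|u|$ for the number of non-zero entries of a vector, and identify a vector with its support in set operations. A \emph{part} of $u$ is obtained by setting some entries to zero. Let $X$ be the matrix with rows $x_i=(\xi_i^\mu)_{\mu\le M}$. For ternary vectors put
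\[
G(u,v)=\big(\#\{\mu:u_\mu v_\mu=1\},\ \#\{\mu:u_\mu v_\mu=-1\}\big),
\]
and let $G=(G_{ij})_{i<j}$ with $G_{ij}=(G^+_{ij},G^-_{ij})=G(x_i,x_j)$. Then
\[
J_{ij}=G^+_{ij}-G^-_{ij},\qquad (1-p)^2K_{ij}=G^+_{ij}+G^-_{ij}-p(|x_i|+|x_j|)+Mp^2.
\]
So $(J,K)$ is a function of $\Sigma=(G,|x_1|,\dots,|x_N|)$. Conversely, outside an event of probability $e^{-\sqrt N}$, the sum $G^+_{ij}+G^-_{ij}$ is the integer nearest to $(1-p)^2K_{ij}+\alpha$ for all $i,j$. We may therefore give $G$ to the procedure when proving success, and $\Sigma$ when proving failure. The entropies of $G$, $\Sigma$ and $(J,K)$ agree up to $o(N^2)$.

Entropy $H$ and mutual information $I$ are taken with natural logarithms. If $G^{(m)}$ is formed from $m$ patterns, then
\begin{equation}\label{concave}
H(G^{(m)})-H(G^{(m-1)})=I(\xi^1;G^{(m)})
\end{equation}
is non-increasing in $m$ by data processing. The same holds for $\Sigma$.

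Let $D$ be Poisson with mean $\lambda$. Differentiating $h(\lambda)=\lambda-\lambda\log\lambda+\E\log D!$ gives
\[
h'(\lambda)=\E\log\frac{1+D}\lambda,\qquad h''(\lambda)\le\E\frac1{1+D}-\frac1\lambda<0.
\]
Both $h'(\lambda)$ and $h(\lambda)/\lambda$ decrease from $\infty$ to $0$, so \eqref{thresholds} defines $\alpha_c$ and $\alpha_{\rm loc}$. Numerically, $\alpha_c\approx0.845$ and $h'(\alpha_c/2)\approx1.131$.

We call $X$ \emph{regular} if every pattern has at most $10k$ active neurons and any two patterns share at most six. By union bounds this fails with probability at most $N^{-3+o(1)}$. We abbreviate ``with probability tending to one'' by w.h.p. Asymptotic statements are proved for arbitrary sequences of the objects involved, so they are uniform in indices such as $i$ and $j$.

\section{A Poisson Approximation for Overlaps}

In this section vectors are indexed by a set $\Omega$ with $|\Omega|\le2M$. They have entries in a fixed finite set containing $0$, and expected size $O(d)$. Subadditivity of entropy gives
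\begin{equation}\label{size}
H(A)\le k\,\E|A|+O(d),\qquad H(A'\mid A)=O(d)\ \text{ for every random part $A'$ of $A$}.
\end{equation}
Note that $d=o(N)$. An \emph{$\eta$-sample} of a vector keeps each non-zero entry independently with probability $\eta$. Its entropy is $O(\eta N)+O(d)$.

\begin{definition}
Fix $\tau>0$. A vector $A$ is \emph{spread given $W$} if $H(A'\mid W)\ge\tau k\,\E|A'|-o(N)$ for every random part $A'$ of $A$.
\end{definition}

This property passes to parts of $A$ and persists if $W$ is replaced by a function of $W$. By \eqref{size} it also persists if we add to $W$ a variable $V$ with $I(A;V\mid W)=o(N)$. Put $\theta=N^{-\tau/2}$.

\begin{lemma}\label{spread}
{\rm(a)} For any $x$ and $W$ there is a part $x^f$ of $x$, a function of $(x,W)$, such that $H(x^f\mid W)\le\tau k\,\E|x|$ and $x-x^f$ is spread given $(W,x^f)$.

{\rm(b)} If $A$ is spread given $W$ and $H(S)\le\vep N$, then
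\[
\E\,\#\{\mu\in A:\P(\mu\in A\mid W,S)>\theta\}\le(3\vep/\tau+o(1))N/k.
\]
\end{lemma}

\begin{proof}
(a) Choose $x^f$ to minimize $H(x^f\mid W)-\tau k\E|x^f|$. Comparison with the zero vector gives the first claim. Comparison with $x^f+A'$ gives $H(A'\mid W,x^f)\ge\tau k\E|A'|$ for every part $A'$ of $x-x^f$ that is a function of $(x,W)$. A general random part is such a function after conditioning on independent randomness, and conditioning reduces entropy.

(b) Let $A'$ be the part being counted. Bounding the entropy coordinatewise gives $H(A'\mid W,S)\le(\tau k/2+O(1))\E|A'|$. Hence $\tau k\E|A'|-o(N)\le\vep N+(\tau k/2+O(1))\E|A'|$.
\end{proof}

We call $x^f$ the \emph{frozen part} of $x$ given $W$.

Now let $y,z$ be vectors whose non-zero entries lie in a finite set $\mathcal A$ of \emph{marks}. Put $y^a=\{\mu:y_\mu=a\}$ and $n_{aa'}=|y^a\cap z^{a'}|$, and let $\mathbf n$ be the family of these counts. Let $\Phi,V$ be discrete random variables and $\mathcal C$ a set of pairs of marks. We assume the following for every $(a,a')\in\mathcal C$.

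\begin{itemize}
\item[(A1)] There are a constant $C$ and $\vep_N\to0$ such that w.h.p., for all $\mu\ne\nu$,
\[
\P(\mu\in y\mid\Phi)\le Cp,\quad \P(\mu\in z\mid\Phi)\le Cp,\quad \P(\mu\in z^{a'},\nu\in z\mid\Phi)\le\vep_Np.
\]
\item[(A2)] $y^a$ is spread given $(\Phi,V)$, and $z^{a'}$ is spread given $\Phi$.
\item[(A3)] $V$ determines a $1/k$-sample $S_0$ of $y$ that is independent of $\Phi$ given $y$.
\end{itemize}
These conditions involve only the laws of $(\Phi,y,V)$ and of $(\Phi,z)$.

\begin{lemma}\label{poisson}
Suppose in addition that $(y,V)$ and $z$ are independent given $\Phi$. Put $\W=(\Phi,V,z)$. There are tight $\W$-measurable variables $\Lambda_{aa'}$, $(a,a')\in\mathcal C$, with the following property. Up to a total variation error that tends to zero in probability, the counts $n_{aa'}$, $(a,a')\in\mathcal C$, are, given $\W$, Poisson with means $\Lambda_{aa'}$ and independent of each other and of the remaining counts.
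\end{lemma}

\begin{proof}
Fix $(a,a')\in\mathcal C$. All expectations below are restricted to the event in (A1), which is determined by $\Phi$. In particular $\E|y\cap z|\le C^2|\Omega|p^2=O(1)$.

Take a fresh $1/k$-sample $T$ of $z$ and, for fixed $\eta\in(0,1)$, a fresh $\eta$-sample $S$ of $y$. Define
\begin{gather*}
q(\mu)=\P(\mu\in z^{a'}\mid\Phi,T),\qquad \bar q(\mu)=\E\big[q(\mu)\1\{q(\mu)\le\theta\}\mid\Phi,z\big],\\
\ell_\mu=\1\{\P(\mu\in y^a\mid\Phi,V,S)\le\theta\},\qquad v(\mu)=\ell_\mu\,\P(\mu\in y^a\mid\Phi,V,S).
\end{gather*}
Both $\bar q(\mu)$ and $v(\mu)$ are at most $\theta$ and have conditional mean at most $Cp$ given $\Phi$.

\emph{Step 1.} We show that
\begin{equation}\label{estimate}
\E\Big|\sum_\mu v(\mu)\big(\1\{\mu\in z^{a'}\}-\bar q(\mu)\big)\Big|\to0.
\end{equation}
The sum $k\sum_{\mu\in T^{a'}}v(\mu)$ estimates $\sum_{\mu\in z^{a'}}v(\mu)$ with mean square error $O(k\theta)=o(1)$. The best estimate based on $(\Phi,v,T)$ is $\sum_\mu v(\mu)q(\mu)$, so its error also tends to zero. By Lemma \ref{spread}(b), the indices with $q(\mu)>\theta$ have expected total $q$-mass $o(d)$. Their expected contribution to the last sum is thus $Cp\cdot o(d)=o(1)$. Averaging over $T$ gives \eqref{estimate}.

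\emph{Step 2.} Let $\varphi$ be a function of $\W$ with $|\varphi|\le1$. For $\mathbf t\in[0,1]^{\mathcal A\times\mathcal A}$ put $f=\prod_{b,b'}t_{bb'}^{|S^b\cap z^{b'}|}$. Given $(\Phi,V,S)$, the vector $y$ is independent of $z$. So \eqref{estimate} implies
\begin{equation}\label{beforeS}
\E\Big[\varphi f\sum_{\mu\in y^a}\ell_\mu\big(\1\{\mu\in z^{a'}\}-\bar q(\mu)\big)\Big]\to0.
\end{equation}

We now integrate out $S$, given $(\Phi,V,y,z)$. Expand $\ell_\mu$ in the orthonormal product basis of the independent variables $\1\{\nu\in S\}$, $\nu\in y$. The coefficients $\hat\ell_\mu(A)$, $A\subset y$, do not depend on $z$. Put $c_\mu=\hat\ell_\mu(\emptyset)\in[0,1]$.

For $\mu\in y^a$, the event $\ell_\mu=1$ forces $\mu\notin S$, so we may omit the factor of $f$ that belongs to $\mu$. The rest of $f$ depends only on $S\cap(z\setminus\{\mu\})$. Its covariance with $\ell_\mu$ is therefore bounded in absolute value by
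\[
D_\mu=\Big(\sum_{\emptyset\ne A\subset z\setminus\{\mu\}}\hat\ell_\mu(A)^2\Big)^{1/2}.
\]
Let $\omega_\mu$ be either $\1\{\mu\in z^{a'}\}$ or $\bar q(\mu)$. Then $\E[\omega_\mu\mid\Phi]\le Cp$, and $\E[\omega_\mu\1\{\nu\in z\}\mid\Phi]\le(\vep_N+C\theta)p$ for $\nu\ne\mu$. Choosing one $\nu$ in each $A$ and using Parseval's identity, we get $\E[\omega_\mu D_\mu^2\mid\Phi,V,y]=o(p)$. By Cauchy--Schwarz, $\E[\omega_\mu D_\mu\mid\Phi,V,y]=o(p)$. The total contribution of the covariances to \eqref{beforeS} is thus $o(pd)=o(1)$.

Write $s_{bb'}=1-\eta+\eta t_{bb'}$, and let $\mathbf e$ be the unit vector at $(a,a')$. Since $\E\sum_{\mu\in y\cap z}\bar q(\mu)=O(\theta)$, we arrive at
\begin{equation}\label{series}
\E\Big[\varphi\Big(\sum_{\mu\in y^a\cap z^{a'}}c_\mu\,\mathbf s^{\mathbf n-\mathbf e}-\sum_{\mu\in y^a}c_\mu\bar q(\mu)\,\mathbf s^{\mathbf n}\Big)\Big]\to0
\end{equation}
for all $\mathbf s\in[1-\eta,1]^{\mathcal A\times\mathcal A}$.

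\emph{Step 3.} The left side of \eqref{series} is a power series in $\mathbf s$, and the sum of the absolute values of its coefficients is $O(1)$. By Montel's theorem and the identity theorem, each coefficient tends to zero.

Lemma \ref{spread}(b) gives $\E\sum_{\mu\in y^a}(1-c_\mu)\le(O(\eta/\tau)+o(1))d$. Replacing every $c_\mu$ by $1$ therefore changes a coefficient by $O(\eta/\tau)+o(1)$. After this replacement nothing depends on $\eta$, and we let $\eta\to0$.

Finally, $\Lambda_{aa'}=k\sum_{\mu\in S_0^a}\bar q(\mu)$ is $\W$-measurable and approximates $\sum_{\mu\in y^a}\bar q(\mu)$ with mean square error $O(k\theta)$. As $\varphi$ was arbitrary, for each fixed $\mathbf m$,
\[
\E\big|(m_{aa'}+1)\P(\mathbf n=\mathbf m+\mathbf e\mid\W)-\Lambda_{aa'}\P(\mathbf n=\mathbf m\mid\W)\big|\to0.
\]
Both $\mathbf n$ and the $\Lambda_{aa'}$ are tight. Iterating this recursion over $(a,a')\in\mathcal C$ proves the lemma.
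\end{proof}

\section{The Entropy of the Couplings}

We have $H(X)\sim\alpha N^2$, and each $G^\pm_{ij}$ is binomial with mean tending to $\lambda$. This gives two upper bounds for $H(G)$. The smaller one is attained.

\begin{theorem}\label{entropy}
For every $\alpha>0$, $\ \lim_{N\to\infty}H(G)/N^2=\min\{\alpha,h(\alpha/2)\}$.
\end{theorem}

Throughout this section, $c=h(\lambda)/\lambda$. We shall verify (A1) by symmetry. Suppose that, given $\Phi$, row $i$ is exchangeable within a set of at least $\delta N$ rows. Then
\begin{equation}\label{flat}
\P(\mu\in x_i\mid\Phi)\le\frac{10k}{\delta N}+\P(X\text{ irregular}\mid\Phi),
\end{equation}
and the last term is w.h.p.\ at most $N^{-2}$. In the same way, if two patterns are known to share at most $s$ neurons on the regular event, they are both active at $i$ with conditional probability at most $s/(\delta N)+O(N^{-2})$.

We first bound the uncertainty about one row, given its overlaps with parts of other rows. For complete rows, bounds of this type are known in sparse support recovery \cite{SC}. We need parts that may be chosen after seeing $X$.

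\begin{lemma}\label{row}
Fix $\delta>0$, and let $m<j\le(1-\delta)N$ and $cm\le N$. For $e\le m$ let $b_e$ be a random part of $x_e$. Assume that the law of $(X,(b_e))$ is invariant under permutations of $\{1,\dots,m\}$ and of $\{j,\dots,N\}$. Let $x^0$ be any random part of $x_j$, and put $F=(x_e,b_e)_{e\le m}$ and $g_e=G(b_e,x_j-x^0)$. Then
\[
H(x_j\mid x^0,F,g)\le\Big(1-\frac{cm}N\Big)k\,\E|x_j-x^0|+cp\sum_{e\le m}\E|x_e-b_e|+o(N).
\]
\end{lemma}

\begin{proof}
Let $x^f$ be the frozen part of $x_j-x^0$ given $(x^0,F,g)$, and let $u=x_j-x^0-x^f$. Let $y$ be $x_j$, with each non-zero entry marked by its sign and by which of the three parts contains it. Let $S_0$ be a $1/k$-sample of $y$. Put
\[
U=(x^0,x^f,S_0),\qquad g^\circ_e=G(b_e,u),\qquad F_e=(x_l,b_l)_{l\le e}.
\]
By Lemma \ref{spread}(a), \eqref{size} and the chain rule,
\begin{equation}\label{rowchain}
\begin{split}
H(x_j\mid x^0,F,g)&\le H(u\mid U,F,g^\circ)+\tau\alpha N+o(N)\\
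&\le k\E|u|-\sum_{e\le m}H(g_e^\circ\mid F_e,U,g^\circ_{<e})+\tau\alpha N+o(N).
\end{split}
\end{equation}

Fix $e\le m-\delta N$. Take $\Phi=F_{e-1}$ and $V=(U,g^\circ_{<e})$. Let $z$ be $x_e$, marked by sign and by membership in $b_e$. Let $\mathcal C$ consist of the pairs of marks belonging to $u$ and $b_e$. Condition (A1) follows from \eqref{flat} and the sentence after it, with $s=6$. Condition (A3) and the first half of (A2) hold by construction.

All the $b_e$ together have entropy $O(Nd)$ given $x_1,\dots,x_m$. This has two consequences.

First, $H(x_e\mid\Phi)=\alpha N-o(N)$ for all but $o(N)$ indices $e$. For these $e$ and any part $A'$ of $x_e$,
\[
H(A'\mid\Phi)\ge H(x_e\mid\Phi)-H(x_e-A')\ge k\E|A'|-o(N).
\]
This is the second half of (A2), for $\tau\le1$.

Second, $x_j,\dots,x_N$ are independent, and exchangeable given $F$, so $I(x_j;F)=O(d/\delta)$. Hence $\sum_eI(y,V;z\mid\Phi)=I(y;F)=o(N)$. For all but $o(N)$ indices $e$, Pinsker's inequality shows that the joint law is within $o(1)$ in total variation of the one that makes $(y,V)$ and $z$ independent given $\Phi$.

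For the remaining indices, Lemma \ref{poisson} shows that, given $\W$, the pair $g^\circ_e$ is asymptotically a pair of independent Poisson variables, with means $\Lambda^\pm$ say. Its components are dominated by $G^\pm_{ej}$, which converge to Poisson variables with mean $\lambda$. Thus $\P(\Lambda^\pm>\lambda+\vep)\to0$ for each $\vep>0$. Otherwise a fixed multiple of the Poisson tail with mean $\lambda+\vep$ would lie below the tail with mean $\lambda$ at every level, which is impossible.

By concavity, $h(\Lambda)\ge c\Lambda$ for $\Lambda\le\lambda$. Lower semicontinuity of entropy and uniform integrability of $g_e^\circ$ now give
\[
H(g_e^\circ\mid F_e,U,g^\circ_{<e})\ge c\,\E|b_e\cap u|-o(1).
\]

It remains to sum over $e$. The number of active neurons of a pattern in a fixed set of $l$ neurons is $lp$ up to a mean absolute error $O(\sqrt k)$. Therefore $\sum_e\E|x_e\cap u|=mp\,\E|u|+o(N)$. Averaging over the exchangeable rows $j,\dots,N$ gives in the same way
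\[
\E|(x_e-b_e)\cap x_j|=p\,\E|x_e-b_e|+o(1).
\]
Insert these estimates in \eqref{rowchain} and use $|u|\le|x_j-x^0|$. The claim follows up to an error $O((\tau+\delta)N)$. Both $\tau$ and $\delta$ may be decreased arbitrarily.
\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
Only the lower bound is needed. By the concavity in \eqref{concave}, the case $\alpha<\alpha_c$ follows from the case $\alpha=\alpha_c$. So let $\alpha\ge\alpha_c$, that is, $c\le2$.

Let $X'$ be a conditionally independent copy of $X$ given $G$. Let $Y$ have rows $y_i=(x_i,x_i')$. Since $H(Y)=2H(X)-H(G)$, it suffices to show that
\begin{equation}\label{goal}
H(Y)\le(2-c/2+o(1))\,\alpha N^2.
\end{equation}

Call a pattern of $X$ and a pattern of $X'$ \emph{partners} if they share more than $k^{3/4}$ neurons. If $X$ and $X'$ are regular, inclusion--exclusion shows that each pattern has $O(k^{1/4})$ partners. So the list $\mathcal P$ of partners has entropy $O(Mk^{5/4})=o(N^2)$.

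An entry of $x_i$ or $x_i'$ is \emph{shared} if it is non-zero and a partner of its pattern is also active at $i$. Let $\rho d$ be the expected number of shared entries of $x_i$. By symmetry it is the same for $x_i'$.

Put $F_i=(\mathcal P,y_1,\dots,y_i)$ and $n_0=\lfloor N/c\rfloor$. We bound $H(y_j\mid F_{j-1})$ for $j\le(1-\delta)N$. The other rows contribute $O(\delta N^2)$.

\emph{Step 1: rows $j\le n_0$.} The row $x_j$ has entropy $\alpha N+o(N)$. Given $x_j$ and $\mathcal P$, the shared part of $x_j'$ has entropy $O(dk^{1/4})=o(N)$. Moreover, the overlaps $G(x_e',x_j')=G(x_e,x_j)$, $e<j$, are then known. Apply Lemma \ref{row} to $X'$, with complete rows and with $x^0$ the shared part. This gives
\begin{equation}\label{early}
H(y_j\mid F_{j-1})\le\alpha N\big(1+(1-\rho)(1-cj/N)\big)+o(N).
\end{equation}
If $c\le1$, summation already yields \eqref{goal}. Assume from now on that $1<c\le2$.

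\emph{Step 2: preparation for rows $j>n_0$.} For each $i$, let $x_i^f$ be the frozen part of $x_i$ given $\mathcal P$ and the unordered collection $\{y_1,\dots,y_{i-1}\}$. Write $\E|x_i^f|=\vep_id$. By exchangeability, the order of these rows gives no further information on $x_i$. Hence $x_i-x_i^f$ is spread given $(F_{i-1},x_i^f)$. Let $b_i$ be $x_i$ with its frozen and its shared entries removed. It is a function of $F_i$, and $\E|x_i-b_i|\le(\vep_i+\rho)d$.

Fix $j>n_0$, and put $\mathcal L=\{n_0+1,\dots,j-1\}$ and $m=|\mathcal L|$. As $c\le2$, we have $m\le n_0$. Let $u=x_j-x_j^f$. Let $y$ be $y_j$, marked by sign, by the copy ($X$ or $X'$), and by membership in $u$. Let $U$ consist of $x_j^f$ and a $1/k$-sample of $y$. Define
\[
g_i=G(b_i,u)\quad(i\in\mathcal L),\qquad \Gamma=\sum_{i\in\mathcal L}H(g_i\mid F_{j-1},U).
\]
We have no direct bound on $\Gamma$. It will enter our estimate twice, with opposite signs.

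To arrange this, we copy the parts $b_i$ onto the first $m$ rows. Let $\pi$ be independent of everything else and uniform among the permutations of $\{1,\dots,j-1\}$ that map $\mathcal L$ onto $\{1,\dots,m\}$. For $i\in\mathcal L$, let $\tilde b_{\pi(i)}$ be $b_i$ evaluated on $(\mathcal P,y_{\pi(1)},\dots,y_{\pi(i)})$. It is a part of $x_{\pi(i)}$. Put $B=(\tilde b_e)_{e\le m}$ and $\tilde g_e=G(\tilde b_e,u)$.

The law of $(\mathcal P,Y,B)$ is invariant under permutations within each of the sets $\{1,\dots,m\}$, $\mathcal L$ and $\{j,\dots,N\}$. Since $x_j^f$ does not depend on the order of the earlier rows,
\[
\sum_{e\le m}H(\tilde g_e\mid F_{j-1},U,\pi)=\Gamma.
\]

Let $a_e$ be the conditional law of $\tilde g_e\wedge R$ given $(F_{j-1},U,\pi)$, with its probabilities rounded to a finite grid. Here the minimum is taken componentwise. As $\tilde g_e\le G_{ej}$, we can choose $R$ and the grid, depending on $\delta$ but not on $N$, so that
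\begin{equation}\label{forecast}
\sum_{e\le m}H(\tilde g_e\mid a_e)\le\Gamma+\delta N.
\end{equation}
Put $V=(U,(a_e)_{e\le m})$, so that $H(V)=O_\delta(N)$. We have $H(U\mid F_{j-1})\le\tau\alpha N+o(N)$, and $(B,V)$ is a function of $(F_{j-1},U,\pi)$. Therefore
\begin{equation}\label{split}
H(y_j\mid F_{j-1})\le H(y_j\mid F_{n_0},B,V)-\sum_{i\in\mathcal L}I(y_j;y_i\mid F_{i-1},B,V)+\tau\alpha N+o(N).
\end{equation}

\emph{Step 3: the first term of \eqref{split}.} Lemma \ref{row}, applied to $X'$ with $n_0$ complete rows, gives $H(x_j'\mid x_j,F_{n_0})=o(N)$. To describe $x_j$, we first describe the $\tilde g_e$, at the cost \eqref{forecast}. Then we apply Lemma \ref{row} with the parts $\tilde b_e$ and with $x^0=x_j^f$. Since $1-cm/N=2-cj/N+o(1)$, we obtain
\begin{equation}\label{first}
H(y_j\mid F_{n_0},B,V)\le\Gamma+(1-\vep_j)\Big(2-\frac{cj}N\Big)\alpha N+c\alpha\sum_{i\in\mathcal L}(\vep_i+\rho)+\delta N+o(N).
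\end{equation}

\emph{Step 4: the sum in \eqref{split}.} Write $\Phi=(F_{i-1},B)$. We claim that, for all but $2\delta N+o(N)$ indices $i\in\mathcal L$,
\begin{equation}\label{gain}
I(y_j;y_i\mid\Phi,V)\ge H(g_i\mid F_{j-1},U)-o(1).
\end{equation}
By the chain rule,
\[
\sum_{i\in\mathcal L}I(y_i;B\mid F_{i-1})=O(Nd),\qquad\sum_{i\in\mathcal L}I(y_i;V\mid\Phi)\le H(V).
\]
After discarding the stated number of indices, we may thus assume that $i\le j-\delta N$, that $I(y_i;B\mid F_{i-1})=o(N)$, and that $I(y_i;V\mid\Phi)\le C_1$ for a constant $C_1=C_1(\delta)$.

Let $z$ be $y_i$, marked by sign, by the copy, and by membership in $b_i$. Let $\mathcal C$ consist of the pairs of marks belonging to $u$ and $b_i$. Given $\Phi$, the rows $i,\dots,j-1$ are exchangeable, and so are the rows $j,\dots,N$. If $\mu\in b_i$ and $\nu\in z$, then $\mu$ and $\nu$ are not partners. So (A1) follows as in \eqref{flat}, with $s=k^{3/4}$.

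The vector $u$ is spread given $(F_{j-1},U,\pi)$, and hence given $(\Phi,V)$. The vector $b_i$ is spread given $F_{i-1}$, and hence given $\Phi$. Thus (A2) holds, and (A3) holds by construction.

Let $\tilde\P$ be the law with the same marginals for $(\Phi,y,V)$ and $(\Phi,z)$ under which $(y,V)$ and $z$ are independent given $\Phi$. Let $\mathbf n'$ be the counts outside $\mathcal C$. By Lemma \ref{poisson}, for a set of values of $\W$ of $\tilde\P$-probability $1-o(1)$, the $\tilde\P$-conditional law of $(g_i,\mathbf n')$ is within $o(1)$ of a product law whose first factor is a pair of independent Poisson laws.

This set also has $\P$-probability $1-o(1)$. Indeed, the relative entropy of the two laws of $\W$ is $I(y_i;V\mid\Phi)\le C_1$. So $\P(A)\le(C_1+\log2)/\log(1/\tilde\P(A))$ for every $\W$-measurable event $A$.

Under $\P$, on the other hand, $G(x_i,x_j)=G(x_i',x_j')$. Therefore $g_i=\chi(\mathbf n')$ for a fixed linear map $\chi$. Let $Q_\W$ be the law of the Poisson pair truncated at a level $R'$, and for $\vep>0$ put
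\[
\psi=\frac{\1\{g_i=\chi(\mathbf n')\}}{Q_\W(g_i\wedge R')+\vep}.
\]
On the above set, $\tilde\E[\psi\mid\W]\le1+o(1)$. By Gibbs' inequality, $\E[\log\psi\mid\W]$ is at least the entropy of the $\P$-conditional law of $g_i\wedge R'$, minus $\vep(R'+1)^2$.

The left side of \eqref{gain} is the expected relative entropy of $\P(y\in\cdot\mid\W)$ with respect to $\tilde\P(y\in\cdot\mid\W)$. This relative entropy is non-negative and at least $\E[\log\psi\mid\W]-\log\tilde\E[\psi\mid\W]$. Hence
\[
I(y_j;y_i\mid\Phi,V)\ge H(g_i\wedge R'\mid\W)-\vep(R'+1)^2-o(1).
\]
Let $\vep\to0$ and then $R'\to\infty$, using $g_i\le G_{ij}$. As $\W$ is a function of $(F_{j-1},U,\pi)$ and $\pi$ is independent, \eqref{gain} follows.

\emph{Step 5: summation.} The entropies $H(g_i)$ are bounded. So the sum in \eqref{split} is at least $\Gamma-O(\delta N)-o(N)$, and $\Gamma$ cancels against \eqref{first}. Add the resulting bounds to those in \eqref{early}, and divide by $\alpha N^2$. The coefficient of $\vep_i/N$ is
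\[
c(1-i/N)-(2-ci/N)=c-2.
\]
The coefficient of $\rho$ is
\[
-\frac1{2c}+\frac c2\Big(1-\frac1c\Big)^2=\frac{c-2}2.
\]
Consequently
\[
\frac{H(Y)}{\alpha N^2}\le2-\frac c2+(c-2)\Big(\frac\rho2+\frac1N\sum_{i>n_0}\vep_i\Big)+O(\delta+\tau)+o(1).
\]
Since $c\le2$, letting $\delta,\tau\to0$ proves \eqref{goal}.
\end{proof}

\section{The Capacity under Optimal Retrieval}

\begin{theorem}\label{main}
Let $r\in(0,1)$ and $\beta\in[0,1)$, and put $\alpha(r,\beta)=\max\{\alpha_c,\alpha_{\rm loc}\}$ with the constants from \eqref{thresholds}.
\begin{itemize}
\item[(i)] If $\alpha<\alpha(r,\beta)$, there is a retrieval procedure that succeeds w.h.p.
\item[(ii)] If $\alpha>\alpha(r,\beta)$, every retrieval procedure fails w.h.p. This remains true if it may output a list of $\exp(\kappa\log^2N)$ candidates, for some $\kappa=\kappa(\alpha,r,\beta)>0$.
\end{itemize}
\end{theorem}

We need two lemmas. For small $\vep>0$ and large $R$, define the bounded weight
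\[
w(l)=\log\big(\vep+(1-\vep)\min\{l,R\}/\lambda\big),\qquad\gamma=\E\,w(1+D).
\]
Then $\E e^{w(D)}\le1$, and $\gamma$ can be made arbitrarily close to $h'(\lambda)$. We always fix $w$ before choosing the small parameter $\delta$. A vector $\zeta\in\{-1,0,1\}^N$ with support $Z$ is called \emph{typical} if
\[
\Big|\sum_{\{i,j\}\subset A}w\big(G_{ij}^{\zeta_i\zeta_j}\big)-\frac\gamma2|A|^2\Big|\le\delta k^2\qquad\text{for all }A\subset Z.
\]

A pattern is \emph{thick} on a set $Z$ if it has $s\ge3$ active neurons in $Z$. Let $L_Z$ be the sum of $s-2$ over the thick patterns. For a fixed $Z$ with $|Z|\le2k$ and large $N$,
\begin{equation}\label{thick}
\E N^{(1-\delta)L_Z}\le\Big(1+\sum_{s\ge3}(2kp)^sN^{(1-\delta)(s-2)}\Big)^M=\big(1+O(k^6N^{-2-\delta})\big)^M\le2.
\end{equation}

\begin{lemma}\label{typical}
{\rm(a)} W.h.p.\ no other pattern is thick on the support of $\xi^1$, the vector $\xi^1$ is typical, and for all disjoint subsets $A,A'$ of its support,
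\begin{equation}\label{signs}
\sum_{i\in A,\,j\in A'}w\big(G_{ij}^{-\xi^1_i\xi^1_j}\big)\le\delta k^2.
\end{equation}

{\rm(b)} Let $0<\gamma<2$ and let $\delta$ be small. Let $G$ be formed from at most $M$ random patterns and one deterministic pattern, which may be zero. Fix $\zeta$ with $|Z|\le(1+\delta)k$, and let $Z_1$ be the set of neurons of $Z$ that are active in the deterministic pattern. For large $N$, the probability that $\zeta$ is typical and no random pattern is thick on $Z_1$ is at most
\[
\exp\Big(-\frac\gamma2\big(|Z|^2-|Z_1|^2\big)+4\delta k^2\Big).
\]
\end{lemma}

\begin{proof}
(a) Condition on $\xi^1$, which w.h.p.\ has $k+o(k)$ active neurons. Another pattern is thick on them with probability $O(Mk^3p^3)=o(1)$. By Le Cam's inequality, the contributions of the other patterns to the counts $G^\pm_{ij}$ within this support are, up to $o(1)$ in total variation, independent Poisson variables with mean $\lambda$. Note that $\E w(D)\le0$. Now use Hoeffding's inequality and a union bound over $e^{O(k)}$ choices of sets.

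(b) Condition on which random patterns are thick on $Z$, and on their entries in $Z$. Assume that none is thick on $Z_1$. Let $A$ consist of the neurons of $Z\setminus Z_1$ that lie in a thick pattern with $s\ge2/\delta$. Then $|A|\le L_Z/(1-\delta)$. Apart from pairs inside $A$ or inside $Z_1$, the thick patterns cover $O(L_Z/\delta)$ pairs.

Let $\mathcal E$ be the set of all other pairs in $Z$. If $\zeta$ is typical, the sum of the weights over $\mathcal E$ is at least
\[
\frac\gamma2\big(|Z|^2-|Z_1|^2-|A|^2\big)-3\delta k^2-O(L_Z/\delta).
\]
The counts on $\mathcal E$ are conditionally multinomial, with means at most $\lambda(1+o(1))$. The expectation of a product of distinct multinomial counts is at most the product of their means. As $e^{w(l)}\le\vep+(1-\vep)l/\lambda$, the exponential of the sum of the weights has conditional expectation at most $e^{o(k^2)}$.

Since $\gamma<2$ and $|A|\le(1+\delta)k$, we have $\gamma|A|^2/2+O(L_Z/\delta)\le(1-\delta)kL_Z$ for small $\delta$ and large $N$. Markov's inequality and \eqref{thick} complete the proof.
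\end{proof}

\begin{lemma}\label{cleanup}
Suppose that $\gamma>1$. There are $\delta_0>0$ and a map depending on $G$ which w.h.p.\ sends every vector within Hamming distance $\delta_0k$ of $\pm\xi^1$ to $\pm\xi^1$.
\end{lemma}

\begin{proof}
Given $\zeta$, assign to neuron $i$ the value $s\in\{\pm1\}$ if
\[
\sum_{j\in Z\setminus\{i\}}w\big(G_{ij}^{s\zeta_j}\big)>\frac{1+\gamma}2\,k,
\]
and the value $0$ if neither sign qualifies.

First take $\zeta=\xi^1$. Given $\xi^1$ and $x_i$, the summands are independent. W.h.p.\ $p|x_i|=\alpha+o(1)$ for all $i$. On this event, for $s\ne\xi_i^1$, the exponential of the sum has conditional expectation at most $N^{o(1)}$. So w.h.p.\ all these sums are at most $(1+o(1))k$. By Hoeffding's inequality, the sums with $s=\xi^1_i$ are w.h.p.\ all $(\gamma+o(1))k$.

Changing $\delta_0k$ entries of $\zeta$ changes each sum by $O(\delta_0k)$. The case of $-\xi^1$ is symmetric.
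\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
W.h.p.\ the scalar product of $\xi^1$ and $\tilde\sigma$ is positive. For (i) it therefore suffices to find $\xi^1$ up to its sign. We treat two ranges of $\alpha$ and then prove (ii).

\emph{Success for $\alpha<\alpha_c$.} The procedure draws $X'$ from the conditional law of $X$ given $G$. It selects the pattern of $X'$ that shares the most neurons with $\tilde\sigma$, and applies Lemma \ref{cleanup}. The lemma is available because $h'(\lambda)>h'(\alpha_c/2)>1$.

For the analysis, fix $\alpha<\alpha'<\alpha_c$. Regard $X$ as a uniformly chosen subcollection of $M'=\lfloor\alpha'N^2/k^2\rfloor$ independent patterns, whose counts we denote by $G'$. By \eqref{concave} and Theorem \ref{entropy}, applied at $\alpha'$ and $\alpha_c$, one pattern has mutual information $(1-o(1))k^2$ with $G'$. Its conditional entropy given $G'$ is therefore $o(k^2)$. So there is a list of $e^{o(k^2)}$ vectors, depending only on $G'$, that w.h.p.\ contains that pattern.

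Replacing $X$ by $X'$ changes neither $G'$ nor the law of the large collection. Hence the first pattern $\zeta$ of $X'$ is w.h.p.\ in the list. Its support $Z$ has size $k+o(k)$. For a large constant $R_1=R_1(\delta)$, w.h.p.\ all but $\delta k^2$ pairs in $Z$ lie in at most $R_1$ patterns of the large collection.

Call a pair in $Z$ \emph{plain} if it lies in at most $R_1$ of the original $M'$ patterns and none of these is thick on $Z$. Distinct plain pairs lie in disjoint sets of patterns. Since $X$ and $X'$ have the same counts, every pair in $Z$ lies in a pattern selected for $X$.

Condition on the $M'$ patterns, and consider a fixed member of the list with at least $\delta k^2$ plain pairs. The probability that all its pairs lie in selected patterns is at most
\[
(M'+1)\big(1-(1-M/M')^{R_1}\big)^{\delta k^2}.
\]
Here we compared the uniform subcollection with independent selection at rate $M/M'$, which gives size $M$ with probability at least $1/(M'+1)$. By a union bound over the list, $\zeta$ has w.h.p.\ fewer than $\delta k^2$ plain pairs. So all but $2\delta k^2$ pairs in $Z$ are covered by thick patterns.

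By \eqref{thick} for the $M'$ patterns and a union bound, w.h.p.\ every set $Z$ with $k/2\le|Z|\le2k$ satisfies $L_Z\le|Z|/(1-2\delta)$. Also $\binom s2\le(s-2)(s+3)/2$ for $s\ge3$. It follows that one of the thick patterns has at least $(1-7\delta)k$ neurons in $Z$. W.h.p.\ it belongs to $X$, because the other patterns are independent of $X'$.

The roles of $X$ and $X'$ can be exchanged. Thus w.h.p.\ some pattern $\zeta^*$ of $X'$ shares at least $(1-7\delta)k$ neurons with $\xi^1$. By regularity, a pattern of $X'$ is this close to at most $20$ patterns of $X$. Only $o(M)$ patterns of $X'$ have more than $(1+\delta)k$ neurons. Hence w.h.p.\ $|\zeta^*|\le(1+\delta)k$.

Again by regularity, every other pattern of $X'$ shares at most $8\delta k$ neurons with $\xi^1$. A union bound shows that w.h.p.\ each pattern of $X'$ contains only $O(1)$ falsely activated neurons of $\tilde\sigma$. For $\delta$ small in terms of $r$, the procedure therefore selects $\zeta^*$.

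Let $A$ and $A'$ be the sets of common neurons on which $\zeta^*=\xi^1$ and $\zeta^*=-\xi^1$, respectively. All counts in \eqref{signs} are at least one, and $w(1)>0$ because $\lambda<1$. Hence $|A||A'|=O(\delta k^2)$. So $\zeta^*$ is within distance $O(\delta k)$ of $\pm\xi^1$, and Lemma \ref{cleanup} applies.

\emph{Success for $\alpha_c\le\alpha<\alpha_{\rm loc}$.} Here $h'(\lambda)<2$, and we choose $w$ with
\begin{equation}\label{gamma}
\max\Big\{\frac1{1+r},\,1-r+r\beta\Big\}<\frac\gamma2<1.
\end{equation}
In particular $\gamma>1$. Call $\zeta$ \emph{admissible} if $\big||Z|-k\big|\le\delta k$ and at most $(1-r+\delta)k$ of its neurons are silent in $\tilde\sigma$. The procedure searches for an admissible typical vector and applies Lemma \ref{cleanup}. W.h.p.\ $\xi^1$ itself qualifies.

Condition on $\xi^1$ and $\tilde\sigma$. We may assume that $|\xi^1|\le2k$ and $|\tilde\sigma|\le N^{\beta+o(1)}$. The number of admissible vectors that share $tk$ neurons with $\xi^1$ is at most $\exp((\phi(t)+O(\delta))k^2)$, where
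\[
\phi(t)=\begin{cases}1-r+\beta(r-t),&t\le r,\\ 1-t,&t\ge r.\end{cases}
\]
By \eqref{gamma}, the function $\gamma(1-t^2)/2-\phi(t)$ is positive on $[r,1)$ and at $t=0$. It is concave on $[0,r]$, so it is positive there too.

Fix $\delta_1>0$ and take $\delta$ sufficiently small. By Lemma \ref{typical} and a union bound, w.h.p.\ every admissible typical vector shares at least $(1-\delta_1)k$ neurons with $\xi^1$. Define $A,A'$ for such a vector as before. Typicality makes the left side of \eqref{signs} at least $\gamma|A||A'|-3\delta k^2$. So the vector is within distance $O((\delta+\delta_1)k)$ of $\pm\xi^1$, and Lemma \ref{cleanup} applies. This proves (i).

\emph{Failure for $\alpha>\alpha(r,\beta)$.} Write $h'=h'(\lambda)$, and note that $h'<2$. For a discrete variable $A$, let
\[
\iota(A)=\log\frac{\P(\Sigma\mid A)}{\P(\Sigma)},
\]
evaluated at the realized values. Always $\P(\iota(A)\le-x)\le e^{-x}$.

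Let $\sigma_t$ be a $t$-sample of $\xi^1$, with $t\in\{r,1\}$. Consider the event that $\sigma_t$ is typical and $\big||\sigma_t|-tk\big|\le\delta k$. It holds w.h.p., by Lemma \ref{typical}(a). If $\sigma_t$ and $\Sigma$ were independent, its probability would be at most $\exp(-(\gamma t^2/2-O(\delta))k^2)$, by Lemma \ref{typical}(b). On $\{\iota(\sigma_t)\le x\}$ the true law is at most $e^x$ times the product law. Letting $\delta\to0$ and $\gamma\to h'$, we obtain
\begin{equation}\label{density}
\iota(\sigma_t)\ge(t^2h'/2-o(1))k^2\qquad\text{w.h.p.}
\end{equation}

On the other hand, let $\alpha_c<\alpha'<\alpha$. Then \eqref{concave} for $\Sigma$ and Theorem \ref{entropy} give
\[
\E\,\iota(\xi^1)=I(\xi^1;\Sigma)\le\Big(\frac{h(\alpha/2)-h(\alpha'/2)}{\alpha-\alpha'}+o(1)\Big)k^2.
\]
Let $\alpha'\uparrow\alpha$. The negative part of $\iota(\xi^1)$ has bounded mean. So \eqref{density} with $t=1$ shows that $\iota(\xi^1)/k^2\to h'/2$ in probability.

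For $A\in\{\sigma,\tilde\sigma\}$, Bayes' formula reads
\begin{equation}\label{bayes}
\log\P(\xi^1\mid\Sigma,A)=\log\P(\xi^1\mid A)+\iota(\xi^1)-\iota(A).
\end{equation}
Since $\alpha>\alpha_{\rm loc}$, at least one of the following two cases occurs.

If $h'/2<1/(1+r)$, give the procedure $A=\sigma$, from which it can simulate $\tilde\sigma$. Each of the $(1-r+o(1))k$ erased neurons has conditional probability $N^{-1+o(1)}$ of being active. By \eqref{density}, the expression \eqref{bayes} is w.h.p.\ at most
\[
-\big(1-r-(1-r^2)h'/2-o(1)\big)k^2.
\]

If $h'/2<1-r+r\beta$, take $A=\tilde\sigma$. Now each of the $(r+o(1))k$ retained neurons contributes a further factor of at most $N^{-\beta+o(1)}$ to $\P(\xi^1\mid A)$. Also $\iota(\tilde\sigma)\ge-k$ w.h.p. So \eqref{bayes} is w.h.p.\ at most
\[
-\big(1-r+r\beta-h'/2-o(1)\big)k^2.
\]

In either case there is $\kappa>0$ such that the posterior probability of the true pattern is w.h.p.\ at most $e^{-2\kappa k^2}$. A list of $e^{\kappa k^2}$ candidates then contains $\xi^1$ with probability at most $e^{-\kappa k^2}+o(1)$.
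\end{proof}

\begin{rem}\rm
The capacity has three regimes.
\begin{itemize}
\item It equals $\alpha_c\approx0.845$ exactly when $r\le2/h'(\alpha_c/2)-1\approx0.769$ or $r(1-\beta)\le1-h'(\alpha_c/2)/2\approx0.435$.
\item Otherwise, if $\beta\le r/(1+r)$, it is determined by the erasures alone.
\item In the remaining case it depends on $r(1-\beta)$ alone.
\end{itemize}
Its supremum over $r$ and $\beta$ is the root $\alpha\approx1.0099$ of $h'(\alpha/2)=1$.
\end{rem}

\begin{rem}\rm
For $0.52<\alpha<0.84$ and any threshold admitted in \cite{HL}, a stored pattern is w.h.p.\ not a fixed point of the dynamics studied there. Nevertheless, the same couplings determine it exactly from every input considered here. In the other direction, part (ii) of Theorem \ref{main} applies to any choice of thresholds, gain functions and update order, and to any clipping or other transformation of $J$ and $K$. None of these modifications retrieves the pattern from such an input at $\alpha=1.01$.
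\end{rem}

\end{document}
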